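# A Stretched-Exponential Lower Bound for the 2 and 3-Flip Neighborhoods for the MAX SAT with Random Weights and Random Initial Solutions

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yagiura and Ibaraki showed that, for every MAX SAT formula, one round of local search with the 2 or 3-flip neighborhood is cheap at a random solution. We show that the number of rounds admits no comparable average-case bound. For every fixed $r\ge 2$, we construct formulas with $n$ variables and $m$ clauses of unbounded length that have the following property. Let the weights be independent uniform reals in $[0,1]$, and let the initial solution be uniformly random. Then, with probability $1-o(1)$, *every* sequence of improving $r$-flip moves that reaches a local optimum has length at least $2^{(n+m)^c}$, where $c>0$ is a small constant. The bound therefore holds for every move strategy, even one with unlimited computing power. The formulas force the search to measure their own weights with increasing precision. The case $r=1$ and the case of bounded clause length are left open.

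**Keywords:** MAX SAT, local search, neighborhood, average-case analysis, smoothed analysis.

## 1 Introduction

An instance of the MAX SAT consists of clauses $C_1,\dots,C_m$ on $n$ Boolean variables and weights $w_1,\dots,w_m\ge0$. The objective $f(v)$, to be maximized over $v\in\{0,1\}^n$, is the total weight of the clauses that $v$ satisfies. We write $t$ for the largest number of clauses containing one variable.

The *$r$-flip neighborhood* $NB_r(v)$ is the Hamming ball of radius $r$ around $v$. In each *round*, local search (LS) moves to a strictly better solution in $NB_r(v)$, and it stops when there is none. A *move strategy*, or pivot rule, decides which improving move is made. The usual ones take the first admissible move (FA) or the best admissible move (BA).

Yagiura and Ibaraki [16] introduced restricted neighborhoods $NB'_2$ and $NB'_3$ that have the same local optima as $NB_2$ and $NB_3$. Assuming constant-time memory access, they bounded the expected time of a round at a uniformly random solution by $O(n+m)$ and $O(m+t^2n)$, respectively, for an arbitrary formula. Their experiments used independent random weights and random initial solutions. To bound the running time of LS, one also needs the number of rounds. This suggests the following question. *For an arbitrary formula, do random weights and a random initial solution make the number of rounds polynomial, at least for a well-chosen move strategy?*

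If an adversary chooses the weights and the initial solution, all strategies can need exponentially many rounds [9, 10, 15]. Such examples rely on exact weights, and it has been suggested that random perturbation might make every natural local search polynomial [14]. Several upper bounds support this view.

- The 1-flip search for MAX CUT takes quasi-polynomially many rounds under perturbation [6], and polynomially many on complete graphs [2].
- Quasi-polynomial bounds hold for binary constraints with 1-flips [4], and for complete binary instances with 2-flips under a mild condition on the strategy [3].
- For the MAX SAT with weight densities at most $\phi$, the expected number of rounds is $O(3^{rt}n^rm^2\phi)$ [8].

The closest earlier result is due to Michel and Scott [13]. They constructed graphs on which, with uniform random weights and a random initial cut, *some* improving 3-flip sequence for MAX CUT has length $2^{\Omega(\sqrt n)}$. Their strategy deliberately creates tiny gains from signed sums of the weights, using a theorem of Lueker [12]. They note that the greedy strategy avoids their sequence, and they ask whether the right strategy can always avoid long sequences.

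In this paper, we answer the MAX SAT version of this question in the negative for every fixed $r\ge2$. We construct formulas such that, with independent uniform real weights and a uniformly random initial solution, with probability $1-o(1)$ no local optimum can be reached in fewer than $2^{(n+m)^c}$ improving moves (Theorem 4.1). The formulas are specially designed and contain long clauses. To our knowledge, no superpolynomial bound valid for all strategies was known when both the weights and the initial solution are random.

As in [13], tiny gains come from subset sums. The difficulty is that neither the initial solution nor the strategy will supply the right subsets, so the formula must make LS find them. Moreover, a formula can examine its weights only from one side. Raising the weights of satisfied clauses and lowering the others never creates an improving move. Hence a comparison and its reverse cannot both be offered at one solution, and the strategy may steer toward a solution at which all offered comparisons fail.

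We overcome this with a hashing argument that confines all such failures to one unlikely event. Its linear algebra is that of codes for memories with stuck cells [11], and it is related to sparse sets that meet every subcube of a given dimension [1, 5]. Simulating circuits by weighted clauses is a standard idea [10, 15].

## 2 Preliminaries

Fix $r\ge2$. A *run* is a sequence of improving $r$-flip moves that ends at a local optimum. Our formulas depend on a power of two $b\to\infty$, and "polynomial" means polynomial in $b$.

Let $T_i$ be the conjunction of the negations of the literals of $C_i$. We call it a *term*. Maximizing $f$ is the same as minimizing
$$\mathrm{cost}(v)=\sum_i w_iT_i(v).$$
We describe formulas by their terms, discarding contradictory ones. All weights are independent and uniform in $[0,1]$.

There will be $m_s$ *sample terms*, each used once, and $m_c$ *control terms* (counted with multiplicity), each used $\Lambda=(8(m_c+m_s))^3$ times. These numbers always refer to the final formula. The repetitions will be removed in Section 4. Let $F(v)$ be the number of true control terms, and call the total weight of the true sample terms the *sample cost*.

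**Lemma 2.1** *With probability $1-o(1)$, all $v$ and $v'$ satisfy*
$$F(v')<F(v)\ \Longrightarrow\ \mathrm{cost}(v')<\mathrm{cost}(v). \tag{1}$$

**Proof:** By Hoeffding's inequality, except with probability $2m_c\exp(-2\Lambda^{1/3})$, the copies of each control term have total weight within $\Lambda^{2/3}$ of $\Lambda/2$. In that case
$$|\mathrm{cost}(v)-\Lambda F(v)/2|\le(m_c+m_s)\Lambda^{2/3}=\Lambda/8$$
for all $v$. □

From now on we assume (1). Thus a move that decreases $F$ is improving, and no improving move increases $F$. The next lemma replaces the random initial solution by the zero vector.

**Lemma 2.2** *Consider a system of terms of polynomial size on $n_0$ variables, with control count $F_0$. Suppose that $F_0(v)>F_0(0)+r$ whenever $v$ has between $1$ and $r-1$ ones. Then it extends to a system of polynomial size on $n$ variables with the following property. For all but a fraction $e^{-n/60}$ of the initial solutions, every run reaches $0$ and then continues as a run of the original system.*

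**Proof:** Add $G=10r(n_0+2)$ variables, called guards, and append all their negations to every original term. Let $g$ be the number of guards equal to 1, let $\bar g=G+1-g$, and let $D$ be the number of original variables equal to 1. Add control terms whose count is
$$[g\ge1]\,\bigl(F_0(0)+g+(r+1)\bar gD\bigr).$$
This is a sum of polynomially many terms, because $[g\ge1]$ is the sum over $j$ of the term "guard $j$ is the first guard equal to 1."

No solution with $g\ge1$ is locally optimal, since one can decrease $D$ if $D>0$ and decrease $g$ otherwise. Also, an improving move between two such solutions cannot increase $\bar gD$.

For all but a fraction $e^{-G/50}\le e^{-n/60}$ of the initial solutions, we have $\bar g\le0.6G+1$. Suppose that later $\bar g>0.6G+1$, $g>r$ and $D>0$. Then $D$ cannot increase, because $(\bar g-r)(D+1)>\bar gD$. Furthermore, $\bar g$ can increase only when $D$ decreases. Hence $\bar g\le0.6G+1+r+rn_0$, and so $g\ge0.3G>r$, up to and including the first time at which $D=0$.

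After that time, $D$ remains 0 as long as $g\ge1$. By the hypothesis on $F_0$, the move that makes $g=0$ must lead to $0$. From then on $F\le F_0(0)$, so no guard becomes 1 again. □

## 3 Construction of the Formulas

A *controller*, built from control terms, makes LS execute a polynomial-time algorithm. The controller calls *machines*, whose moves have tiny gains and can therefore be very numerous. A machine works only after it has been *calibrated*, that is, after subsets of its sample weights with nearly prescribed sums have been selected. The machines come in generations $\gamma=0,1,\dots,b/2$. A calibrated machine measures the weights of the next generation, and one machine of that generation is then calibrated twice as precisely.

We use the parameters
$$J=\log_2b+1,\qquad d_j=128b\cdot16^j\ \ (1\le j\le J+1),\qquad d=d_J,$$
$$\mu=b^C,\qquad \delta_\gamma=\mu^{-1}2^{-\gamma},\qquad \eta_\gamma=\mu^{-6}\delta_\gamma,$$
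where $C$ is a sufficiently large integer constant. The exponent hidden in the notation $b^{O(1)}$ never depends on $C$. For large $b$ we have $1/\delta_\gamma\le2^b$.

### 3.1 The Controller

The variables of the controller form a *tape*, and all other variables are called *external*. Sample terms contain only external variables. A *script* is an algorithm with polynomially many steps that may use two special operations.

- **SET** gives an external variable a computed value.
- **WAIT$(\Gamma,\Omega)$** takes two sets of clauses on the external variables, selected from a fixed polynomial list, such that $\Gamma$ currently holds. LS may then make any moves on the external variables that preserve $\Gamma$ and decrease the sample cost. At some moment when $\Omega$ holds, the script resumes and learns the values of these variables.

A WAIT *stalls* if it reaches a solution at which $\Omega$ fails and no such move exists.

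**Lemma 3.1** *For every script there are polynomially many control terms, satisfying the hypothesis of Lemma 2.2, such that every run from $0$ executes the script until it is completed or a WAIT stalls.*

**Proof:** Unroll the script into a straight-line sequence of Boolean gates, SETs and WAITs, in which each clause of a WAIT is switched on by a computed bit. We may assume that the sequence begins with a gate and that a gate follows every SET and WAIT.

The tape has one entry for each gate and each SET. For each WAIT it has one entry per external variable. Let $T$ be the number of entries. An entry consists of two groups of $r$ variables. It is blank if all are 0, and it stores 0 or 1 if exactly the first or exactly the second group is set to 1.

Call a solution *legal* if the following conditions hold.

1. Every entry is blank or stores a bit, and the nonblank entries form a prefix.
2. If the last nonblank entry belongs to a gate, it stores the value of the gate. If it belongs to a SET, it stores the value to be set. If it is the $k$th entry of a WAIT, then $\Gamma$ and $\Omega$ hold, and the first $k$ entries of this WAIT equal the first $k$ external variables.
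3. If the first blank entry belongs to a WAIT, then $\Gamma$ holds. Otherwise each external variable equals its latest record on the tape (0 if there is none), except for the variable of a SET whose entry is the first blank one.

Legality is expressed by polynomially many clauses. Let
$$F_0=2\cdot\#\{\text{blank entries}\}+\chi+(2T+r+1)\cdot\#\{\text{violated legality clauses}\},$$
where $\chi=1$ if the first blank entry belongs to a SET whose variable has the wrong value, and $\chi=0$ at all other legal solutions. We have $F_0(0)=2T$, and every solution with between 1 and $r-1$ ones is illegal. Hence the hypothesis of Lemma 2.2 holds, and a run from $0$ stays legal.

A move between legal solutions either changes only external variables, or spends all $r$ flips on writing or erasing one entry at the end of the prefix. Writing decreases $F_0$ and erasing increases it. The entry of a gate can always be written. At a SET, correcting the variable is improving, and the entry can be written exactly when the variable is correct.

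During a WAIT, a legal move on the external variables changes no control term. It is therefore improving exactly when it decreases the sample cost. The first entry of the WAIT can be written exactly when $\Omega$ holds. After that $\Omega$ stays true, the remaining entries can be written, and they record the final values. □

### 3.2 Machines

Every sample term will be a conjunction of *positive* literals (before the guards are added). One of them is a private variable, its *selector*. The term is *selected* if its selector is 1.

Fix a generation, and write $\delta=\delta_\gamma$ and $\eta=\eta_\gamma$. A machine has $d$ *slots*, through which it tests sample weights of the next generation. Its state $X$ has $b^{O(1)}$ bits. They include

- two flags, *halt* and *skip*;
- for each slot $a$, two bits $o_a$ ("offered") and $\hat y_a$, and an integer threshold $\tau_a\in[0,1/\delta]$;
- an integer $E\in[0,2E_0]$, from which the gains of the moves are paid.

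All $o_a$ are 0 if either flag is 1. The *program* is a circuit of size $b^{O(1)}$, with two-input gates, that computes the next state $X'$ from $X$ and a *report* $\rho\in\{0,1\}^d$. It consists of the two routines of Subsection 3.5, and it always defines $\hat y'$ and $E'$ by
$$\hat y'=\hat y\oplus\rho,\qquad E'+\sum_a\hat y'_a\tau'_a=E+\sum_a\hat y'_a\tau_a-\kappa L. \tag{2}$$
Here $\kappa=2d+1$, $E_0=8d^2\kappa L/\delta$, and $L$ is the number of clock values defined below. All integers have $O(b)$ bits, so an even $L=b^{O(1)}$ can be fixed before these constants are wired into the circuit.

**Variables.** A *cell* is a group of $r$ external variables whose well-formed values are $10\cdots0$ and $01\cdots1$. It stores one bit, and either value of that bit is recognized by a positive literal. Every bit of $X$, $X'$ and $\rho$, and every intermediate value of the circuit, is stored in two cells.

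A clock $p\in\{0,\dots,L-1\}$ is stored in $L/2$ cells by the cyclic code
$$0\cdots0,\quad 10\cdots0,\quad 110\cdots0,\quad\dots,\quad 1\cdots1,\quad 01\cdots1,\quad\dots,\quad 0\cdots01.$$
These are the words that contain neither 010 nor 101 as a subsequence. Two of them differ in one cell only if they are cyclically consecutive, and each is recognized from two cells.

Finally, there is a single variable $y_a$ for each slot $a$, and a single variable $z_{i,a}$ for each slot $a$ and each sample term $i$ of the next generation. Term $i$ contains the literal $z_{i,a}$.

**Schedule.** Tests take place at $p=0$. Nothing is written at odd $p$. At each even $p\ge2$, one bit is assigned a function of at most two other bits. For a fixed odd $p^*$, the assignments before $p^*$ compute $X'$ without changing $X$ or $\rho$. The assignments after $p^*$ copy $X'$ to $X$ and clear $\rho$.

**Calls.** To call the machine, the controller assigns distinct sample terms $i(a)$ to some of the slots. Only these slots are ever offered. It sets $p=0$ and $\rho=y=0$, sets all $z_{i,a}$ to 1, and loads an initial state with $E=E_0$ and $\hat y=0$ into both $X$ and $X'$. It then executes WAIT$(\Gamma,\Omega)$, where $\Omega$ says that $p=0$ and *halt* $=1$, and $\Gamma$ says the following.

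1. The cells and the clock are well formed. The two cells of each bit agree, except for the bit assigned at $p$ and, if $p=0$, the bits of $\rho$.
2. For assigned slots, $z_{i(a),a}=1-y_a$. All other $z_{i,a}$ are 1, and $y_a=0$ for unassigned slots. External variables outside the machine are fixed.
3. If $p=0$, then $y$ differs from $\hat y$ in at most one slot, and that slot is offered. A cell of $\rho_a$ may store 1 only if $y_a\ne\hat y_a$.
4. If $p=1$, then *halt* $=0$, and either *skip* $=1$ or $\rho\ne0$. If $p\ge3$ is odd, the bit assigned at $p-1$ is correct.
5. We have $y=\hat y\oplus\rho$ if $0<p<p^*$, and $y=\hat y'$ if $p\ge p^*$.

These conditions are expressed by clauses from a fixed polynomial list.

**Ideal cost.** Let $(\tilde E,\tilde\tau)$ be $(E,\tau)$ if $p<p^*$, and $(E',\tau')$ otherwise. Define
$$\Phi=\tilde E+\sum_ay_a\tilde\tau_a+\kappa\bigl((p^*-1-p)\bmod L\bigr)+\psi. \tag{3}$$
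At $p=0$, $\psi$ is the number of cells of $\rho$ that store 0. At even $p\ge2$, it is the number of incorrect cells of the bit being assigned. At odd $p$, it is 0. Thus $0\le\psi<\kappa$.

For each $p$, the function $\delta\Phi$ is a sum of $b^{O(1)}$ pieces, each depending on at most three cells or variables $y_a$. Their values are nonnegative multiples of $\delta$ bounded by $b^{O(1)}$. By splitting pieces and adding zero pieces, we arrange that all values lie in $[0,1/2]$ and that every $p$ has the same number $K=b^{O(1)}$ of pieces.

For each $p$, each of its pieces and each value of the arguments of that piece, let a *pattern* $P$ be the conjunction that recognizes this clock value and these arguments. We express $y_a=0$ by $\bigwedge_iz_{i,a}$, so that all literals of $P$ are positive. The *target* $\xi(P)$ is $1/4$ plus the value of the piece. Whenever $\Gamma$ holds, exactly $K$ patterns are true, and their targets sum to $K/4+\delta\Phi$.

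Some sample terms will be *attached* to $P$, which means that their literals inside this machine are exactly those of $P$. The machine is *calibrated with scale $\beta$* if there is an $\alpha$ such that, for every $P$, the selected terms attached to $P$ have total weight within $6\eta$ of $\alpha+\beta\xi(P)$.

During a call, only these terms and the terms $i(a)$ are selected. All other external variables outside the machine, apart from selectors, are set to 1. The sample cost is then within $6K\eta$ of
$$\text{constant}+\beta\delta\Phi+\sum_{a\text{ assigned}}(1-y_a)w_{i(a)}. \tag{4}$$
The *test* of slot $a$ is the inequality $w_{i(a)}>\beta\delta\tau_a$ if $\hat y_a=0$, and $w_{i(a)}<\beta\delta\tau_a$ if $\hat y_a=1$.

**Lemma 3.2** *Let the machine be calibrated with scale $\beta$, where $\beta\delta>12K\eta$. Suppose that every $w_{i(a)}$ is at distance more than $12K\eta$ from $\beta\delta\mathbb Z$, and that the program keeps $E$ and $\tau$ in their ranges. Then a call iterates the program until it halts, making at least one move per iteration. If skip $=1$, the report is $0$. Otherwise the report is the unit vector of some offered slot whose test is true, and the call stalls only if there is no such slot.*

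**Proof:** A move that preserves $\Gamma$ changes either exactly one cell, or only variables $y$ and $z$. By (4), a change of one cell is improving if it decreases the integer $\Phi$, and is not improving if it increases $\Phi$.

*Clock moves.* Advancing the clock decreases $\Phi-\psi$ by $\kappa$. For the step to $p^*$ this follows from (2), and for the step to 0 it follows from $X=X'$. For all other steps it is immediate from (3). Similarly, a backward step increases $\Phi-\psi$ by $\kappa$. Here we use that no bit changes at $p^*$ and that $X$ and $X'$ do not change at $p=0$. As $0\le\psi<\kappa$, the clock never goes back, and advancing it is improving whenever $\Gamma$ allows this.

*Case $p\ge1$.* Condition 5 fixes $y$, and hence $z$. At odd $p$, only the clock can move, and it can advance. At even $p$, the only other improving moves correct a cell of the bit being assigned. The clock can advance exactly when both of these cells are correct.

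*Case $p=0$.* If *halt* $=1$, no improving move preserves $\Gamma$, and $\Omega$ holds. Otherwise, if *skip* $=1$, the only improving move advances the clock.

Suppose that both flags are 0. Until a cell changes, LS can only reach solutions that differ from the one with $y=\hat y$ in the pair $(y_a,z_{i(a),a})$ of one offered slot. By (4) and the distance assumption, such a solution is cheaper than the one with $y=\hat y$ exactly when the test of slot $a$ is true. In that case it is reached by an improving 2-flip. Setting a cell of $\rho_a$ to 1 is then improving. This cannot be undone, and it fixes $y$. The clock can advance once both cells of $\rho_a$ store 1. □

### 3.3 Learning Numbers from One-Sided Tests

In this subsection, we consider an abstract problem that arises in each of the stages $j=1,\dots,J+1$ of a generation. There is a list $c_1,c_2,\dots$ of at most $2^b$ unknown integers, with known bounds $0\le lo_i\le c_i\le hi_i<2^b$. Index $i$ is *resolved* if $lo_i=hi_i$.

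In one step we take the first $d_j$ unresolved indices, called the *window*. For each of them we guess either $c_i=lo_i$ or $c_i=hi_i$. If some guess is wrong, an adversary names one wrong guess, and that bound moves inward by one. If all guesses are right, the process *stalls*. The stage is complete when fewer than $d_j$ indices are unresolved.

We identify integers with vectors in $\mathbb F_2^b$, and put $s=d_j/2$. Choose matrices $H_i\in\mathbb F_2^{s\times b}$ and a vector $\pi\in\mathbb F_2^s$ independently and uniformly.

**Algorithm GUESS.** Let $i^*$ be the last index in the window, and put $\tilde c_i=c_i$ for the resolved indices $i\le i^*$. Choose guesses $\tilde c_i\in\{lo_i,hi_i\}$ in the window so that $\pi+\sum_{i\le i^*}H_i\tilde c_i$ has at most $6b$ ones.

**Lemma 3.3** *Fix a family of at most $2^{d_j/5}$ lists. With probability at least $1-2^{-b}$, the required guesses can always be found by Gaussian elimination, and GUESS does not stall on any list of the family against any adversary.*

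**Proof:** Take $d_j$ distinct indices, a nonzero $x_i\in\mathbb F_2^b$ for each of them, and a subspace of $\mathbb F_2^s$ of codimension $6b$. There are at most $2^{2bd_j}2^{6bs}$ such choices. The vectors $H_ix_i$ are independent and uniform, so they all lie in the subspace with probability $2^{-6bd_j}$.

Hence, except with probability $2^{-bd_j}$, the vectors $H_i(lo_i\oplus hi_i)$ of every possible window span a subspace of codimension less than $6b$. Starting from the guesses $lo_i$, we can then clear all pivot coordinates of this subspace, which leaves fewer than $6b$ ones.

If GUESS stalls, then $\pi+\sum_{i\le i^*}H_ic_i$ has at most $6b\le s/10$ ones. This vector depends only on the true list and on $i^*$, and not on the answers of the adversary. It is uniform, so the event has probability at most $2^{-s/2}$. A union bound over the lists and $i^*$ gives $2^{d_j/5+b-d_j/4}\le2^{-2b}$. □

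### 3.4 The Sample Terms

Each generation consists of $I=2^{J+1}d_{J+1}=b^{O(1)}$ *kits*. A kit has its own machine and its own sample terms. The terms are partitioned into *blocks*, and each block lies on side A or side B.

There are two *reference blocks* on side A, with $4b$ and $12b$ terms. Their *values* are their total weights $\alpha_0$ and $\alpha_1$. The *scale* of the kit is $\beta=\alpha_1-\alpha_0$.

An ordinary block of size $h$ consists of $h$ pairs of terms. A *pool* consists of $\mu^4$ blocks of each size $h=b,\dots,7b$.

For each pattern $P$, the binary digits of $\xi(P)$ define a chain
$$\xi_0=0,\quad \xi_1=\tfrac12,\quad\dots,\quad\xi_e=\xi(P),\qquad \xi_u=(\xi_{u-1}+\nu_u)/2,\quad \nu_u\in\{0,1\},$$
with $e\le b$. For each pattern and each $u\ge1$ there are three new pools: $U_u$ on side A, and $V_u$ and $V'_u$ on side B. Their *nominal value* is $\iota=\alpha_0+\beta\xi_u$. The terms of $U_e$ are attached to $P$.

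Thus sample term $i$ is the conjunction of

- its selector;
- the variables $z_{i,a}$ of all machines of the preceding generation;
- the comparison variables specified in Subsection 3.6;
- the pattern $P$, if the term is attached to $P$.

Put $\Delta_0=1$ and $k_0=0$. For $\gamma\ge1$, put $\Delta_\gamma=80b^2\delta_{\gamma-1}$, and let $k_\gamma$ be the largest integer with $2^{k_\gamma}\le1/(16b\Delta_\gamma)$. For large $b$ we have $\gamma\le k_\gamma\le b$.

A *choice* in an ordinary block takes one term from each pair, freely in the first $k_\gamma$ pairs and the first term in the other pairs. In generation 0 there is only one choice. In later generations we will have estimates of the weights with error at most $6b\delta_{\gamma-1}$. Each block then uses the first choice whose estimated weight is closest to half the estimated nominal value.

The *value* of the block is the true weight of its choice. A *couple* is a pair of distinct blocks in one pool, and its value is the sum of their values.

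**Lemma 3.4** *If $C$ is large enough, the following hold with probability $1-o(1)$.*

*(a) Every kit has $\alpha_0\in[b,3b]$ and $\alpha_1\in[5b,7b]$, and hence $\beta\in[2b,6b]$.*

*(b) If $\beta$ is the scale of a kit of generation $\gamma$, every sample weight of generation $\gamma+1$ is at distance more than $12K\eta_\gamma$ from $\beta\delta_\gamma\mathbb Z$.*

*(c) Consider a pool of generation $\gamma$ with nominal value $\iota$, and any estimates of the above accuracy. Every open interval of length $\eta_\gamma$ in $[\iota-6\eta_\gamma,\iota+6\eta_\gamma]$ contains the value of a couple of the pool.*

**Proof:** Part (a) follows from Hoeffding's inequality. In (b) there are $b^{O(1)}\mu^4$ pairs of a kit and a weight. The weight is independent of the scale, so a pair with $\beta\ge1$ fails with probability $O(K\mu^{-6})$.

For (c), condition on the reference blocks, assume (a), and omit the subscript $\gamma$. Consider a block of size $h=\lceil\iota\rceil$. By the local limit theorem for densities [7, Section XV.5], a sum of $h$ weights has density $(1+o(1))\sqrt{6/(\pi h)}\ge1/b$ within distance 2 of its mean $h/2$.

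Call the block *good* if one choice has weight within $\Delta$ of $\iota/2$ and no other choice has weight within $4\Delta$ of $\iota/2$. The difference between the weight of a choice and $\iota/2$ is estimated with error at most $(7b+6b)\cdot6b\delta_{\gamma-1}\le\Delta$. Hence a good block uses this choice, whatever the estimates are.

The weights of two distinct choices have joint density at most 1, because each contains a term that the other lacks. The event that the block is good with value $x$ therefore has density at least
$$2^k\left(\frac1b-(2^k-1)\,8\Delta\right)\ \ge\ \frac1{64b^2\Delta}$$
at every $x\in[\iota/2-\Delta,\iota/2+\Delta]$. So we may mark the blocks independently, each with probability $1/(32b^2)$, in such a way that a marked block is good and its value is uniform on this interval.

Except with probability $\exp(-\Omega(\mu^4/b^2))$, there are two disjoint sets of $M=\lfloor\mu^4/(128b^2)\rfloor$ marked blocks. Divide $[\iota-6\eta,\iota+6\eta]$ into 24 equal intervals, and fix one of them. A couple with one block from each set falls in its interior with probability $\theta\ge\eta/(8\Delta)\ge\mu^{-7}/8$. Given the value of one of its blocks, this probability is at most $\eta/(4\Delta)\le2\theta$.

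The number of such couples thus has mean $M^2\theta$ and variance at most $M^2\theta+4M^3\theta^2$. By Chebyshev's inequality, it is zero with probability at most
$$\frac1{M^2\theta}+\frac4M=O(b^4/\mu).$$
There are only $b^{O(1)}$ pools, so a union bound proves (c). □

From now on we assume (a)–(c). We also assume that distinct sets of sample terms have distinct total weights, which holds with probability 1.

### 3.5 Measurement of the Weights

Suppose that a machine of generation $\gamma-1$ is calibrated with the scale $\beta$ of its kit. Write $\delta=\delta_{\gamma-1}=2^{-B}$, and put $B_0=0$ and $B_j=\min\{2^{j-1},B\}$, so that $B_J=B$.

Initially all kits of generation $\gamma$ are *live*. In stage $j=1,\dots,J$, we apply GUESS to the list of the numbers
$$c_i^{(j)}=\lfloor2^{B_j}w_i/\beta\rfloor, \tag{5}$$
where $i$ ranges over the sample terms of the live kits in a fixed order. Note that $c_i^{(0)}=0$. The value $c_i^{(j-1)}$ leaves $Q=2^{B_j-B_{j-1}}$ consecutive possibilities for $c_i^{(j)}$, and these give the initial bounds.

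After the stage, we divide the live kits in a fixed way into $2d_j$ equal groups. Fewer than $d_j$ groups contain an unresolved term. We keep $d_j$ groups that contain none, and discard the others. After stage $J$ there remain $2d_{J+1}$ live kits. For their weights, $\beta\delta c_i^{(J)}$ is an estimate with error at most $6b\delta$.

**Lemma 3.5** *Each of the stages $1,\dots,J$ can be carried out with polynomially many calls, and a call stalls only if GUESS stalls. After stage $J$, polynomially many further calls compute the choices in all live kits. These calls do not stall, and each takes at least $2^{k_\gamma}$ moves.*

**Proof:** The first routine of the machine performs GUESS on one window until some index is resolved. The controller assigns the terms in the window to distinct slots. It supplies their bounds and matrices, together with the sum of $\pi$ and the vectors $H_ic_i$ for the resolved $i\le i^*$. This input has $b^{O(1)}$ bits.

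Put $\lambda=2^{B-B_j}$. By Lemma 3.4(b), the guess $lo_i$ is wrong exactly when $w_i>\beta\delta\lambda(lo_i+1)$. The guess $hi_i$ is wrong exactly when $w_i<\beta\delta\lambda\,hi_i$. These are tests with $\hat y_a=0$ and $\hat y_a=1$, respectively.

If $\hat y_a$ does not have the value required by the guess, the routine first changes it. To do so it offers slot $a$ alone, with a test known to be true, namely $w_i>\beta\delta\lambda\,lo_i$ or $w_i<\beta\delta\lambda(hi_i+1)$. It then offers all slots of the window together. By Lemma 3.2, this implements one step of GUESS, with the move strategy as the adversary.

It remains to check the ranges. The thresholds offered in one slot lie in a subinterval of $[0,1/\delta]$ of length $Q\lambda$. A call has at most $dQ$ steps of GUESS, and hence at most $2d^2Q$ iterations.

Let $W=E+\sum_a\hat y_a\tau_a$. By (2), each iteration subtracts $\kappa L$ from $W$. It also adds $\tau_a$ if $\hat y_a$ changes from 0 to 1, and subtracts $\tau_a$ if $\hat y_a$ changes from 1 to 0. Pair each change of the second kind with the preceding change in the same slot. Both tests were true, so the pair contributes an amount in $[-Q\lambda,0]$. Since $Q\le1/\delta$ and $Q^2\lambda=2^{B+B_j-2B_{j-1}}\le2/\delta$, we obtain
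$$E_0-2d^2(\kappa L+2)/\delta\ \le\ W\ \le\ E_0+d/\delta.$$
As $W-d/\delta\le E\le W$, it follows that $0\le E\le2E_0$.

The second routine uses no slots and keeps *skip* $=1$. It receives $\xi_u$ and the integers $c_i^{(J)}$ of one block and of the reference blocks. It examines one choice per iteration and remembers the best. The unknown factor $\beta\delta$ is common to all estimates and does not affect the result. There are $2^{k_\gamma}\le1/\delta$ iterations, so $E$ stays in range. □

### 3.6 Calibration of a Machine

The estimates are much too coarse to calibrate the next machine. In stage $J+1$ we gain the missing precision by comparing blocks directly. In generation 0 this is the only stage, and all kits are live.

A *query* $q$ of a kit consists of a set $A_q$ of one to four blocks on side A and a set $B_q$ of one to four blocks on side B. Its value is the total value of $A_q$ minus that of $B_q$, and is nonzero. The number of queries is polynomial, and hence less than $2^b$.

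We apply GUESS to the list that gives, for each live kit, its number of positive queries. The bound $lo$ is the number of queries known to be positive, and $hi$ is the number not known to be negative. The guess $lo$ is wrong exactly when some query of unknown sign is positive. The guess $hi$ is wrong exactly when some query of unknown sign is negative.

Each kit has *comparison variables* $x^+$ and $x^-$, and $x_q^+$ and $x_q^-$ for every query $q$. They occur as follows.

- The terms of a block on side A contain $x_q^+$ for every $q$ such that the block is in $A_q$.
- The terms of a block on side B contain $x^+$, and also $x_q^+$ for every $q$ such that the block is not in $B_q$.

The variables $x^-$ and $x_q^-$ occur in the same way with the sides exchanged.

**Lemma 3.6** *Stage $J+1$ can be carried out with polynomially many WAITs, which stall only if GUESS stalls. After it, the controller can calibrate the machine of some kit with the scale of that kit.*

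**Proof:** For one step of GUESS, select exactly the reference terms and the chosen terms of the kits in the window. Set all external variables other than selectors to 1. In particular, all patterns are true. Then, in each kit of the window, set $x^+$ to 0 if the guess is $lo$, and set $x^-$ to 0 if the guess is $hi$.

Consider a kit with $x^+=0$. Its selected terms are true on side A and false on side B. Flipping $x^+$ and $x_q^+$ makes those of $A_q$ false and those of $B_q$ true, and changes no other sample term. The gain of this 2-flip is therefore the value of $q$. In a kit with $x^-=0$, the gain of flipping $x^-$ and $x_q^-$ is minus the value of $q$.

Let $\Gamma$ allow only the present solution and the solutions obtained from it by one such 2-flip, for a query of unknown sign. Explicitly, at most one query variable is 0, and each variable $x^\pm$ that was set to 0 equals 1 exactly when one of its query variables is 0. All variables not involved in these 2-flips are fixed. Let $\Omega$ say that some query variable is 0.

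This WAIT stalls only if all guesses are right. Otherwise it ends at a solution cheaper than its initial one, and so reveals a new sign that refutes a guess. This proves the first assertion.

There are at least $2d_{J+1}$ live kits, so at the end of the stage all signs are known in some kit. Fix this kit and a pattern $P$, write $\eta=\eta_\gamma$, and identify couples with their values. Starting from $\sigma_0=\alpha_0$, we find couples $\sigma_u$ of $U_u$ such that
$$|\sigma_u-(\alpha_0+\beta\xi_u)|\le6\eta. \tag{6}$$

Given $\sigma_{u-1}$, let $\omega=(\sigma_{u-1}+\alpha_{\nu_u})/2$. This is within $3\eta$ of $\alpha_0+\beta\xi_u$. Call a couple $\sigma$ of $U_u$ *low* if there are couples $\sigma'$ of $V_u$ and $\sigma''$ of $V'_u$ with
$$\sigma<\sigma',\qquad \sigma<\sigma'',\qquad \sigma'+\sigma''<\sigma_{u-1}+\alpha_{\nu_u}.$$
Let $\sigma_u$ be a low couple that exceeds as many couples of $V_u$ as possible. All these comparisons are queries, so the controller can compute $\sigma_u$.

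Every low couple is less than $\omega$. By Lemma 3.4(c), both $V_u$ and $V'_u$ have couples in $(\omega-\eta,\omega)$. Also $U_u$ has a couple in $(\omega-2\eta,\omega-\eta)$, which is therefore low. It exceeds a couple of $V_u$ in $(\omega-3\eta,\omega-2\eta)$, and hence so does $\sigma_u$. Thus $\omega-3\eta<\sigma_u<\omega$, which gives (6).

Selecting, for every pattern, only the chosen terms of its last couple $\sigma_e$ calibrates the machine. □

## 4 The Number of Rounds

Combining the above lemmas, we obtain our main result.

**Theorem 4.1** *For every fixed $r\ge2$, there are a constant $c>0$ and an infinite family of formulas, with no restriction on clause length, for which the following holds. Let the clause weights be independent and uniform in $[0,1]$. With probability $1-o(1)$, for all but a fraction $e^{-n/60}$ of the initial solutions, every sequence of improving $r$-flip moves that ends at a local optimum of $NB_r$ has length at least $2^{(n+m)^c}$.*

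**Proof:** The script first performs stage $J+1$ of generation 0 and calibrates a machine. For $\gamma=1,\dots,b/2$, it then uses the machine calibrated last to perform stages $1,\dots,J$ of generation $\gamma$ and to compute the choices. After that it performs stage $J+1$ and calibrates a new machine.

Each stage has its own matrices $H_i$ and vector $\pi$, which are wired into the script. The script has polynomial length. By Lemmas 3.1 and 2.2, it yields a formula whose size is polynomial in $b$.

Fix sample weights that satisfy Lemma 3.4, and consider stage $j$ of a generation $\gamma\ge1$. We claim that its true list is determined by the identity of the measuring kit and by the groups kept in stages $1,\dots,j-1$. For $j\le J$, this follows from (5), because $\beta$ is determined by the reference blocks of the measuring kit. For $j=J+1$, the choices are functions of the numbers $c_i^{(J)}$, and the choices determine the signs of all queries.

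Hence the list belongs to a family that depends only on the sample weights and has size at most
$$I\cdot2^{2(d_1+\dots+d_{j-1})}\le2^{b+2d_j/15}\le2^{d_j/5}.$$
In generation 0 there is only one possible list.

By Lemma 3.3, with probability $1-o(1)$ over the matrices and vectors, GUESS stalls in no stage, whatever the move strategy does. By averaging, we can fix the matrices and vectors so that this and Lemma 3.4 hold with probability $1-o(1)$ over the sample weights. For the resulting formula, (1) also holds with probability $1-o(1)$.

Suppose that these events occur. By Lemma 2.2, for all but a fraction $e^{-n/60}$ of the initial solutions, every run reaches $0$ and starts the script. By Lemmas 3.5 and 3.6 and induction on the generation, no WAIT stalls. By Lemma 3.1, the run therefore completes the script.

In particular, the run computes the choices in generation $b/2$. This takes at least $2^{k_{b/2}}\ge2^{b/2}$ moves. Since $n+m$ is polynomial in $b$, the theorem follows. □

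LS with $NB'_2$ or $NB'_3$ makes improving moves in $NB_2$ or $NB_3$, respectively, and stops only at a local optimum of that neighborhood [16]. A union bound over initial solutions gives the following.

**Corollary 4.1** *Let $r=2$ or $3$, and take the formulas and weights of Theorem 4.1. Start LS with $NB_r$ or $NB'_r$ from polynomially many uniformly random solutions, using FA, BA or any other strategy that makes only improving moves. With probability $1-o(1)$, each of these searches needs at least $2^{(n+m)^c}$ rounds.*

Since $t\le m$, the factor $3^{rt}$ in the upper bound of [8] cannot be replaced by a polynomial or quasi-polynomial in $t$ when $r\ge2$. This remains true for $\phi=1$, a random initial solution and the best strategy.

**Note:** Theorem 4.1 also holds with pairwise distinct clauses. Let $S$ be the size of the system given by Lemma 3.1. Add $S$ pairs of external *padding* variables, which the script always keeps at 0, and repeat the construction. Then $\Lambda m_c\le S^{O(1)}$ and $\Lambda^{1/3}\ge8S$, and each control term contains at most one padding variable.

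For a sufficiently large constant $k$, we can give each of the $\Lambda m_c$ copies its own set of $k$ pairs, avoiding the padding variable that the copy contains. Replace the copy by the $4^k$ terms obtained by appending all assignments to these pairs. All terms are now distinct.

For each assignment to the padding variables, each copy is represented by exactly one weight. The proof of Lemma 2.1 therefore goes through with a further union bound over $4^S$ assignments. Once the run has reached $0$, the padding variables do not change, so the rest of the proof is unaffected.

## 5 Conclusion

We have shown that, for every fixed $r\ge2$, there are MAX SAT formulas on which uniform random weights and a random initial solution leave, with high probability, no short improving path to a local optimum. Thus the average-case efficiency of one round with the 2 and 3-flip neighborhoods does not extend to the whole search on arbitrary formulas, under any strategy of improving moves.

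The result concerns specially constructed formulas and real weights. It does not apply to the random formulas used in the experiments of [16], where integer weights of at most 1000 already limit the number of rounds to $1000m$. Nor does it cover algorithms that accept nonimproving moves. The constant $c$ is very small, and we have not tried to optimize it.

The proof uses long clauses and 2-flips to offer many overlapping comparisons at one solution. We do not know whether the theorem holds for the 1-flip neighborhood, for clauses of bounded length, or for MAX CUT.
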